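# THE SHARP SAMPLE COMPLEXITY OF SEVERAL REWEIGHTED LEAST-SQUARES STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FOCUSS, iteratively reweighted least squares, and linear recursive feature machines repeat one operation: rescale each feature by the $q$-th power of its current coefficient and interpolate the data again. For an underdetermined Gaussian design and a sparse target with equal magnitudes, the sample cost of the first step was recently determined up to a logarithmic factor. That factor, unequal magnitudes, and later steps on the same data were left open. We determine the cost of any fixed number $T$ of steps, including its leading constant. With $n$ features and $k=o(n)$ equal magnitudes, the threshold for relative error $\varepsilon$ is
$$(1+o(1))\Big[\tfrac{1-\varepsilon}{\varepsilon}\,\mathbb E|g|^{2Q+2}\,n\,k^{Q}\Big]^{1/(Q+1)},\qquad Q=q\{1+2q+\dots+(2q)^{T-1}\},$$
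where $g$ is standard normal. This follows from a deterministic approximation of the iterates that holds with exponentially high probability. For $q\ge1/2$ or $T\le2$, the approximation covers every fixed target, sparse or not. We also replace the known one-step error bound by its square, without the logarithm, and prove a lower bound for a growing number of steps.

## 1 INTRODUCTION

Reweighted least squares uses one fit to choose the feature scales for the next. Scales equal to the $q$-th power of the fitted magnitudes give unsmoothed $\ell_1$-IRLS at $q=1/2$, Basic FOCUSS at $q=1$, and a linear recursive feature machine (lin-RFM) for every $q>0$ (Daubechies et al., 2010; Gorodnitsky & Rao, 1997; Radhakrishnan et al., 2025).

Anonymous (2026) asked how many samples $m$ the first step needs. For a Gaussian design with $n$ features and a $k$-sparse target with equal magnitudes, that paper shows that order $[n(k\log n)^q]^{1/(q+1)}$ samples give a fixed relative error, and that order $[nk^q]^{1/(q+1)}$ are needed. For unequal magnitudes its two bounds involve different parameters, whose ratio is unbounded. It names several updates on the same data as its main open question. The difficulty is that each new weight depends on the whole design through all the earlier solves.

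We show that $T$ steps with power $q$ act on an equal-magnitude target like one step with a larger power $Q_T$, and we compute the resulting error. Basic FOCUSS, for example, reaches error $1/2$ at $\sqrt{3nk}$ samples after one step and at $(105nk^3)^{1/4}$ after two. Each step lowers the exponent of $n/k$, but no fixed number of steps reaches the scale $k\log(n/k)$.

**Contributions.**

- A deterministic approximation of the first $T$ iterates on reused data, with no sparsity assumption (Theorem 2).
- The sample threshold with its exact constant, for every fixed $q$ and $T$ (Corollary 4). It is new already for $T=1$, where it closes the logarithmic gap.
- Upper and lower bounds for unequal magnitudes in terms of one parameter (Corollary 5).
- A stronger one-step bound at every accuracy, and a lower bound with universal constants for growing $T$ (Theorems 7 and 8).

### 1.1 Relation to Earlier Work

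**One update.** The closest work is Anonymous (2026). It explains the failure of one step by cheap interpolation through inactive coordinates, a mechanism also used by Xu et al. (2026) for online feature priming. Its Appendix D.3 observes, without proof, that one step takes the ratio of inactive to active magnitudes to at most its $(2q+1)$-th power. This anticipates the value $Q_2=q(2q+1)$.

**Limits and trajectories.** Daubechies et al. (2010) and Kümmerle et al. (2021) prove convergence of smoothed IRLS under null space conditions. Donhauser et al. (2022) and Kur & Bizeul (2026) analyze minimum-$\ell_p$-norm interpolation, the problem addressed by the iteration with $q=1-p/2$. Kaushik et al. (2024) characterize each iterate when $m$ is proportional to $n$ and every step has a fresh batch. Cheng et al. (2026) track regularized matrix lin-RFM on reused data when $m$ is at least of order $n$. These results do not give the threshold for $T$ steps on one sample with $m\ll n$.

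**Techniques.** Treating many weak features as a ridge penalty is familiar from benign overfitting (Bartlett et al., 2020). Truncated weighted Gaussian covariances, and their spike in the signal direction, appear in phase retrieval (Chen & Candès, 2017). We also use restricted isometries (Candès & Tao, 2005), the small-ball method (Koltchinskii & Mendelson, 2015), and the sign expansion behind the first inequality of Griffiths (1967).

## 2 THE ITERATION AND THE MODEL

Let $X\in\mathbb R^{m\times n}$ have independent $N(0,1)$ entries and columns $x_j$. Let $y=X\beta$ for a fixed target $\beta\neq0$. The iterates are
$$\widehat\beta^{(0)}=X^\dagger y,\qquad \widehat\beta^{(t)}=P_t(XP_t)^\dagger y,\qquad P_t=\operatorname{diag}\big(|\widehat\beta^{(t-1)}_j|^q\big). \tag{1}$$
They scale with the target, so we take $\|\beta\|=1$ and write $E_t=\|\widehat\beta^{(t)}-\beta\|$.

**Notation.** Norms are Euclidean or operator norms. For a vector or diagonal matrix, the subscript $J$ sets the entries outside $J$ to zero. Put $\rho=m/n$ and $A=X/\sqrt m$. Let $S$ be the support of $\beta$, let $\beta_{\min}=\min_{i\in S}|\beta_i|$, and let $\mu=\beta_{\min}^{-2}$. The *effective powers* are
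$$Q_0=0,\qquad Q_t=q+2qQ_{t-1},$$
and they increase strictly. Let $M_p=\mathbb E|N(0,1)|^{2p}$, so that $M_{p+1}=(2p+1)M_p$. Constants $c,C>0$ depend only on $q$ and $T$ unless stated otherwise.

Let $U=(u_0,\dots,u_{t-1})$ be a list of nonzero vectors in a Euclidean space, and let $g$ be a standard Gaussian vector in that space. Define
$$\phi_U(x)=\prod_{s<t}|x^\top u_s|^{\alpha_s},\qquad \lambda(U)=\mathbb E\,\phi_U(g),\qquad \Gamma(U)=\mathbb E[\phi_U(g)gg^\top],$$
where $\alpha_s=(2q)^{t-s}$. These exponents sum to $2Q_t$. The empty list has $\phi_U=1$.

## 3 SAMPLE COMPLEXITY OF SEVERAL UPDATES

The weight of a feature depends on the other features through only one vector per step.

**Proposition 1 (Product form of the weights).** *Suppose $y\ne0$. For $t=0,1,\dots$, put $\Theta=(\theta_0,\dots,\theta_{t-1})$ and*
$$D^{(t)}=\rho\operatorname{diag}(\phi_\Theta(x_j)),\qquad K_t=AD^{(t)}A^\top,\qquad \vartheta_t=K_t^{-1}A\beta,\qquad \theta_t=\vartheta_t/\sigma_t,$$
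*where the scalars $\sigma_t\ne0$ are arbitrary. As long as the matrices $K_t$ are invertible,*
$$\widehat\beta^{(t)}=D^{(t)}A^\top\vartheta_t,\qquad D^{(t+1)}_j=\rho^{1-2q}\big|\sqrt m\,\widehat\beta^{(t)}_j/\sigma_t\big|^{2q}. \tag{2}$$

*Proof.* The first identity holds whenever $D^{(t)}$ is a positive multiple of $P_t^2$, with $P_0=I$. It gives $\phi_\Theta(x_j)\,x_j^\top\theta_t=\sqrt m\,\widehat\beta^{(t)}_j/(\rho\sigma_t)$. Raising absolute values to the power $2q$ gives the second identity, which continues the induction. □

The deterministic counterpart of this recursion starts from $u_0=\beta$. For $t\ge1$, let $\lambda_t$ and $\Gamma_t$ be $\lambda(U)$ and $\Gamma(U)$ for $U=(u_0,\dots,u_{t-1})$, and set
$$\Delta_t=\rho\operatorname{diag}\big((m\beta_i^2)^{Q_t}\big),\qquad u_t=\lambda_t(\lambda_tI+\Delta_t)^{-1}\beta,\qquad b_t=\Delta_t(\Delta_t+\Gamma_t)^{-1}\beta. \tag{3}$$

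**Theorem 2 (The first $T$ iterates).** *Fix $q>0$, $T\ge1$, and $\zeta>0$. There are $\rho_0,c,C>0$, depending only on these, for which the following holds. Suppose $m\le\rho_0n$ and at least one of these conditions is met:*

- *(i) $q\ge1/2$;*
- *(ii) $T\le2$;*
- *(iii) $\|\beta\|_\infty/\beta_{\min}\le(n/m)^{c_0}$, where $c_0=\frac18\min_{1\le t\le T}(Q_t^{-1}-Q_{t+1}^{-1})$.*

*Then*
$$\mathbb P\Big\{\max_{1\le t\le T}\|\widehat\beta^{(t)}-b_t\|\le\zeta\Big\}\ge1-Ce^{-cm}.$$

**Proof mechanism.** For any list $\Theta$, all but $o(m)$ columns have moderate weights. Their contribution to $K_t$ is close to $\Gamma(\Theta)$, uniformly in $\Theta$, so data reuse causes no difficulty there. The remaining columns may have very large weights. They form a near-isometry, and a monotonicity argument handles them without any bound on those weights. Finally, we must show that a coordinate fitted at one step is not cancelled at a later one. Only this part uses (i)–(iii). Appendices A and B give the proof.

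**Corollary 3 (Closed form).** *Suppose that $T=1$ or that (iii) holds. Put $Q=Q_T$ and $\gamma_i=m^{Q+1}|\beta_i|^{2Q}/(M_Qn)$. Theorem 2 remains true with $b_T$ replaced by the vector*
$$\bar b_i=\frac{\gamma_i}{1+\gamma_i}\cdot\frac{\beta_i}{1+2Q\sum_l\beta_l^2/(1+\gamma_l)}. \tag{4}$$

The first factor is ridge shrinkage caused by the inactive features. The second reflects data reuse: inactive columns aligned with $y$ receive the larger weights, which makes $y$ especially cheap for them to fit.

**Corollary 4 (Sharp threshold).** *Fix $q>0$, $T\ge1$, and $\varepsilon,\zeta\in(0,1)$. Let $\beta$ have $k$ nonzero entries of equal magnitude, and put*
$$Q=Q_T,\qquad m^\star=\Big[\frac{1-\varepsilon}{\varepsilon}M_{Q+1}\,nk^Q\Big]^{1/(Q+1)}.$$
*There are $\rho_0,c,C>0$ depending only on $(q,T,\varepsilon,\zeta)$ such that, for $m\le\rho_0n$, with probability at least $1-Ce^{-cm}$,*
$$\left|E_T-\Big(1+\frac{m^{Q+1}}{M_{Q+1}\,nk^Q}\Big)^{-1}\right|\le\zeta. \tag{5}$$
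*On the same event, $E_T<\varepsilon$ if $m\ge(1+\zeta)m^\star$, and $E_T>\varepsilon$ if $m\le(1-\zeta)m^\star$.*

*Proof.* Condition (iii) holds, and the active $\gamma_i$ share one value $\gamma$. Equation (4) gives $\bar b=\gamma\beta/(1+2Q+\gamma)$, whose error is the expression in (5). That expression decreases strictly in $m/m^\star$ and equals $\varepsilon$ at $m=m^\star$. Apply Corollary 3 with a sufficiently small tolerance. □

Since $m^\star=o(n)$ whenever $k=o(n)$, the corollary covers all sublinear sparsities. It does not require $m\ge k\log n$.

Table 1: Samples needed for error $1/2$ with equal magnitudes and $k=o(n)$. The earlier bounds hold up to constants. The thresholds hold up to a factor $1+o(1)$.

| $q$ | $T$ | Anonymous (2026) | Threshold (Corollary 4) |
|---|---|---|---|
| $1$ | $1$ | $(nk)^{1/2}$ to $(nk\log n)^{1/2}$ | $(3nk)^{1/2}$ |
| $2$ | $1$ | $(nk^2)^{1/3}$ to $(nk^2\log^2n)^{1/3}$ | $(15nk^2)^{1/3}$ |
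| $1$ | $2$ | open | $(105nk^3)^{1/4}$ |
| $1$ | fixed | open | $k\,[(2^{T+1}-1)!!\;n/k]^{1/2^{T}}$ |
| $1/2$ | fixed | open | $k\,[M_{T/2+1}\,n/k]^{2/(T+2)}$ |

### 3.1 One Parameter Governs Unequal Magnitudes

For $0<\varepsilon<1$, let $\tau_\varepsilon$ be the smallest $\tau$ with $\sum_{|\beta_i|\le\tau}\beta_i^2>\varepsilon^2$, and put $\mu_\varepsilon=\tau_\varepsilon^{-2}$.

**Corollary 5 (Arbitrary magnitudes).** *Assume one of (i)–(iii) and put $Q=Q_T$. There are $c_1,C_1>0$ depending on $(q,T)$, and $\rho_0,c,C>0$ depending also on $\varepsilon$, such that for $m\le\rho_0n$, with probability at least $1-Ce^{-cm}$,*
$$m^{Q+1}\ge\varepsilon^{-1}n\mu_\varepsilon^Q\ \Longrightarrow\ E_T\le C_1\varepsilon,\qquad\quad m^{Q+1}\le c_1\varepsilon^{2Q}n\mu_\varepsilon^Q\ \Longrightarrow\ E_T\ge c_1\varepsilon .$$

At fixed accuracy, both scales are $(n\mu_\varepsilon^Q)^{1/(Q+1)}$. The earlier upper bound uses $\mu$, and the earlier lower bound uses $k_{\rm eff}=\|\beta\|_\infty^{-2}$. Every $k$-sparse target satisfies
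$$k_{\rm eff}\le\mu_\varepsilon\le\min\{\mu,\ k/\varepsilon^2\}.$$
Thus the cost of a fixed accuracy stays bounded as the smallest coefficient tends to zero.

## 4 SMALL ERRORS AND MANY STEPS

Theorem 2 fixes the tolerance and the number of steps. We relax each in turn.

**Proposition 6 (An error bound linear in the inverse weights).** *Let $A$ have full row rank, let $D$ be positive and diagonal, and let $\widehat\beta=DA^\top(ADA^\top)^{-1}A\beta$. Suppose that $J\supset S$ and that, for some $s>0$, $\|Av\|\ge s\|v\|$ for all $v$ supported on $J$. Put $K^\circ=AD_{J^c}A^\top$, $d_-=\min_{i\in S}D_i$, and $d_+=\max_{j\notin J}D_j$. Then*
$$\|\widehat\beta-\beta\|\le\frac1{d_-}\left(\frac{\|K^\circ\|}{s^2}+\frac{\sqrt{d_+\|K^\circ\|}}{s}\right).$$

*Proof.* Write $\widehat\beta=Dw$ with $w=A^\top\vartheta$. Put $r=\beta-\widehat\beta_J$ and $\mathcal E=\vartheta^\top K^\circ\vartheta$. Interpolation gives $Ar=K^\circ\vartheta$, so $\mathcal E=\langle w,r\rangle$ and $s^2\|r\|^2\le\|K^\circ\|\mathcal E$.

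On $J\setminus S$ we have $w_ir_i=-D_iw_i^2\le0$. On $S$ we have $w_ir_i=(\beta_i-r_i)r_i/D_i\le|\beta_ir_i|/d_-$. Hence $\mathcal E\le\|r\|/d_-$. It follows that $\|r\|\le\|K^\circ\|/(s^2d_-)$ and $\mathcal E\le\|K^\circ\|/(sd_-)^2$. Finally, $\|\widehat\beta_{J^c}\|^2\le d_+\mathcal E$. □

**Theorem 7 (One update at every accuracy).** *Let $\beta$ have $k$ nonzero entries, and let $q>0$ and $0<\delta<1$. There is a universal $C$ such that, if $C\mu\log(2k/\delta)\le m\le n/2$, then with probability at least $1-\delta$,*
$$E_1\le C_q\,\frac nm\Big(\frac\mu m\Big)^q. \tag{6}$$

Theorem 3 of Anonymous (2026) assumes $C\mu\log(8n/\delta)\le m\le n/2$ and gives
$$E_1\le C_q\Big[\frac nm\Big(\frac{\mu\log(8n/\delta)}m\Big)^q\Big]^{1/2}.$$
Equation (6) removes both the logarithm and the square root, under a weaker hypothesis. The dependence of the sample size on accuracy improves from $\varepsilon^{-2/(q+1)}$ to $\varepsilon^{-1/(q+1)}$, which is the order in Corollary 4.

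**Theorem 8 (Lower bound for a growing number of steps).** *There is a universal $c>0$ with the following property. Let $\beta$ have $k\le m$ nonzero entries of equal magnitude. With probability at least $1-2e^{-m/2}$, simultaneously for all $q>0$ and $1\le T\le c\sqrt{n/m}$,*
$$m\le c\,k\,(n/k)^{1/(Q_T+1)}\quad\Longrightarrow\quad E_T\ge0.6 .$$

Suppose $k\le m=O(k\log(n/k))$ and $n/k\to\infty$. To reach error below $0.6$, unsmoothed $\ell_1$-IRLS then needs at least $(2-o(1))\log(n/k)/\log\log(n/k)$ steps. Every fixed $q>1/2$ needs at least $(1-o(1))\log\log(n/k)/\log(2q)$ steps.

## 5 COMPARISON WITH REPORTED EXPERIMENTS

We ran no new simulations. Table 2 compares (5), which has no fitted parameter, with the four smallest sample sizes in Table 3 of Anonymous (2026). The largest absolute difference is $0.022$. The second step in those runs used a relative weight floor of $10^{-3}$.

Table 2: Reported median error / value of the formula in (5), at $(n,k)=(16384,8)$.

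| $q$ | $T$ | $m=192$ | $m=256$ | $m=384$ | $m=512$ |
|---|---|---|---|---|---|
| 1 | 1 | 0.916 / 0.914 | 0.858 / 0.857 | 0.732 / 0.727 | 0.595 / 0.600 |
| 2 | 1 | 0.705 / 0.690 | 0.494 / 0.484 | 0.205 / 0.217 | 0.085 / 0.105 |
| 1 | 2 | 0.415 / 0.393 | 0.150 / 0.170 | 0.026 / 0.039 | 0.007 / 0.013 |
| 2 | 2 | 0.000 / 0.018 | 0.000 / 0.001 | 0.000 / 0.000 | 0.000 / 0.000 |

In those experiments, a second step closed the gap between ranking the support and estimating the target. Corollary 4 shows that, for iteration (1), the gap reopens as $n$ grows with $k$ fixed.

## 6 DISCUSSION AND LIMITATIONS

Repeating the update compounds its power, and the effective power $Q_T$ determines both the exponent and the constant of the sample threshold.

Theorem 2 is additive, so it does not give relative accuracy for very small errors. Its constant $\rho_0$ comes from a sequential compactness argument and is not explicit. When $q<1/2$ and $T\ge3$, we prove it only under (iii). All results concern noiseless isotropic Gaussian designs and unsmoothed weights. We do not prove an upper bound matching Theorem 8 for growing $T$.

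## A GAUSSIAN KERNELS AND UNIFORM DESIGN BOUNDS

Besides chi-square and spherical-cap tail bounds, we use two standard facts.

**(F1)** For an $N\times d$ standard Gaussian matrix, $\sigma_{\max}\le\sqrt N+\sqrt d+u$ fails with probability at most $e^{-u^2/2}$. If $d\le N$, the same holds for $\sigma_{\min}\ge\sqrt N-\sqrt d-u$ (Vershynin, 2012, Theorem 5.32 and Proposition 5.34).

**(F2)** Given $n$ i.i.d. samples and a class of sets of VC dimension $d$, all empirical frequencies are within $C\sqrt{(d+u)/n}$ of their means, outside probability $e^{-u}$. Here $C$ is universal (Vershynin, 2018, Theorem 8.3.23, with the bounded differences inequality). A fixed Boolean combination of $r$ halfspaces in $\mathbb R^m$ gives a class with $d\le C_rm$.

**Lemma 9 (The Gaussian kernel).** *Let $U$ be a list of $t\le T$ nonzero vectors, and put $\Pi=\prod_s\|u_s\|^{\alpha_s}$.*

*(a) $c\Pi\le\lambda(U)\le C\Pi$ and $c\Pi I\preceq\Gamma(U)\preceq C\Pi I$.*

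*(b) For every $v$,*
$$\Gamma(U)v=\lambda(U)v+\sum_{s<t}\xi_s(U,v)\,u_s,\qquad \xi_s(U,v)=\alpha_s\,\mathbb E\Big[\phi_U(g)\frac{g^\top v}{g^\top u_s}\Big].$$
*Both $\lambda$ and $\xi_s$ are continuous functions of the Gram matrix of $(U,v)$.*

*(c) In recursion (3), $c\|u_t\|\le\|b_t-\beta\|\le C\|u_t\|$.*

*Proof.* (a) By homogeneity, let $v$ and all $u_s$ be unit vectors. Jensen's and Hölder's inequalities place $v^\top\Gamma(U)v$ between $\exp\{(2Q_t+2)\mathbb E\log|N(0,1)|\}$ and $M_{Q_t+1}$. The same argument applies to $\lambda(U)$.

(b) The function $\phi_U$ is locally absolutely continuous on almost every line, with gradient $\sum_s\alpha_s\phi_U(g)u_s/(g^\top u_s)$. Since $\alpha_s-1>-1$, Hölder's inequality puts this gradient in $L^p$ for some $p>1$. The bound is uniform while the $\|u_s\|$ stay in a compact subset of $(0,\infty)$. Gaussian integration by parts gives the identity.

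For continuity, realize $(g^\top u_0,\dots,g^\top u_{t-1},g^\top v)$ as the square root of the Gram matrix applied to one standard Gaussian vector. When the Gram matrices converge, the integrands converge almost surely and are uniformly integrable.

(c) Put $v=(\Delta_t+\Gamma_t)^{-1}\beta$ and $v'=u_t/\lambda_t$. The resolvent identity gives
$$v-v'=(\Delta_t+\Gamma_t)^{-1}(\lambda_tI-\Gamma_t)v'=(\Delta_t+\lambda_tI)^{-1}(\lambda_tI-\Gamma_t)v.$$
By (a), $\|v\|$ and $\|v'\|$ are comparable. Also $\|\beta-b_t\|=\|\Gamma_tv\|$ is comparable to $\lambda_t\|v\|$. □

The coefficient $\xi_s$ is linear in $v$. When the $\|u_s\|$ stay in a compact subset of $(0,\infty)$, it is therefore $O(\|v\|)$, and the continuity in (b) is uniform for bounded $v$, in every dimension.

**Lemma 10 (Positivity for nested vectors).** *Let $q\ge1/2$ and $[n]=N_0\supset N_1\supset\dots\supset N_t$. Let $h_0\equiv1$. For $r\ge1$, let $h_r:[n]\to[0,1]$ equal $1$ on $N_r$ and $0$ outside $N_{r-1}$. Put $\tilde u_r=(h_r(i)\beta_i)_i$, and suppose that $\tilde U=(\tilde u_0,\dots,\tilde u_{t-1})$ consists of nonzero vectors. Then $\xi_s(\tilde U,\tilde u_t)\ge0$ for every $s<t$.*

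*Proof.* Put $G_r=g^\top\tilde u_r$ and $Y_r=\sum_{i\in N_r}\beta_ig_i$. Then $G_0=Y_0$, and $Y_t,\dots,Y_0$ is a Gaussian random walk. Regressing $G_r-Y_r$ on the increment $Y_{r-1}-Y_r$ gives
$$G_r=p_rY_{r-1}+(1-p_r)Y_r+Z_r\qquad(r\ge1).$$
Here $p_r\in[0,1]$, and the $Z_r$ are centered Gaussians, independent of one another and of the walk. We may assume that $Y_t$ and all increments have positive variance. Otherwise add small independent Gaussians to them, keep $p_r$ and $Z_r$, and use the continuity in Lemma 9(b).

We must show that
$$\mathbb E\Big[G_t\,\operatorname{sgn}(G_s)|G_s|^{\alpha_s-1}\prod_{r<t,\,r\ne s}|G_r|^{\alpha_r}\Big]\ge0 .$$
Integrate out the $Z_r$. Since all $\alpha_r\ge1$, each factor becomes either an even convex function $\psi$ or an odd nondecreasing function $\chi$ of $p_rY_{r-1}+(1-p_r)Y_r$, or of $Y_0$ when $r=0$.

Condition on all $|Y_r|$, and let $\epsilon_r$ be the sign of $Y_r$. For $a,a'\ge0$ and signs $\epsilon,\epsilon'$,
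$$2\psi(a\epsilon+a'\epsilon')=\{\psi(a+a')+\psi(a-a')\}+\{\psi(a+a')-\psi(a-a')\}\epsilon\epsilon',$$
$$2\chi(a\epsilon+a'\epsilon')=\{\chi(a+a')+\chi(a-a')\}\epsilon+\{\chi(a+a')-\chi(a-a')\}\epsilon'.$$
All four coefficients are nonnegative. The conditional law of the signs is proportional to $\prod_r(\cosh\kappa_r+\epsilon_{r-1}\epsilon_r\sinh\kappa_r)$, where $\kappa_r=|Y_{r-1}Y_r|/\operatorname{Var}(Y_{r-1}-Y_r)\ge0$. The conditional expectation is thus a positive multiple of the sum, over all signs, of a polynomial with nonnegative coefficients. Every monomial has a nonnegative sum. □

For a level $L$ and a list $\Theta$ in $\mathbb R^m$, define the set of *heavy* columns
$$H(\Theta)=\{j:\ |x_j^\top\theta_s|>L\|\theta_s\|\text{ for some }s\}.$$

**Lemma 11 (One event for all weights).** *For $0<\eta\le1/2$ there is $L_0(\eta)$ with the following property. Let $m\le n/2$ and $L=\max\{L_0,\log^2(1/\rho)\}$. Let $V\subset\mathbb R^n$ be a fixed subspace of dimension at most $\eta^2m/400$, and put $V_J=V+\operatorname{span}\{e_j:j\in J\}$. With probability at least $1-4e^{-\eta^2m/400}$:*

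*(G1) $|H(\theta)|\le25m/L^2$ for every single vector $\theta$.*

*(G2) If $|J|\le2m/L$ and $v,v'\in V_J$, then $|\langle Av,Av'\rangle-\langle v,v'\rangle|\le\eta\|v\|\|v'\|$.*

*(G3) For every list $\Theta$ of at most $T$ unit vectors and every $J\supset H(\Theta)$ with $|J|\le2m/L$,*
$$\Big\|\frac1n\sum_{j\notin J}\phi_\Theta(x_j)x_jx_j^\top-\Gamma(\Theta)\Big\|\le C\big(L^{2Q_T+2}\sqrt\rho+e^{-L^2/4}\big).$$

*Proof.* (G1) Let $r=\lfloor25m/L^2\rfloor+1$, so that $m<L^2r/25$ and $\binom nr\le(eL^2/\rho)^r$. By (F1), outside probability $e^{-m}$, every block of $r$ columns of $X$ has norm at most
$$\sqrt m+\sqrt r+\sqrt{2m+2r\log(eL^2/\rho)}\le\sqrt r\,\Big\{L/2+1+\sqrt{2\log(eL^2/\rho)}\Big\}<L\sqrt r,$$
for large $L_0$. A block of $r$ heavy columns would violate this bound.

(G2) There are at most $\exp\{(2m/L)\log(eL/\rho)\}\le e^{6m/\sqrt L}$ sets of size $\lfloor2m/L\rfloor$. For large $L_0$, this number is at most $e^{\eta^2m/400}$, and $\dim V_J\le\eta^2m/100$. By (F1), the singular values of $A$ on one $V_J$ lie in $[1-\eta/5,1+\eta/5]$ outside probability $2e^{-\eta^2m/200}$. Take a union bound.

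(G3) Let $\Theta$ have length $t$. Append a unit vector $\theta_t$ with exponent $\alpha_t=2$, and put
$$f(x)=\prod_{s\le t}|x^\top\theta_s|^{\alpha_s}\mathbf 1\{|x^\top\theta_s|\le L\}=\int_{[0,L]^{t+1}}\mathbf 1\{r_s<|x^\top\theta_s|\le L\text{ for all }s\}\prod_{s\le t}d(r_s^{\alpha_s}).$$
The sets in the integrand form a class of VC dimension at most $Cm$, and the measure has mass $L^{2Q_t+2}$. By (F2), outside probability $e^{-m}$, all such $f$ satisfy
$$\Big|\frac1n\sum_jf(x_j)-\mathbb Ef(g)\Big|\le CL^{2Q_T+2}\sqrt\rho .$$
By Cauchy–Schwarz, $\mathbb Ef(g)$ is within $Ce^{-L^2/4}$ of $\theta_t^\top\Gamma(\Theta)\theta_t$.

The sums $\sum_jf(x_j)$ and $\sum_{j\notin J}\phi_\Theta(x_j)(x_j^\top\theta_t)^2$ differ only on $(J\cup H(\theta_t))\setminus H(\Theta)$. There $\phi_\Theta(x_j)\le L^{2Q_T}$. By (G1) and (G2), each of the column blocks $J$ and $H(\theta_t)$ has squared norm at most $2m$. The two averages therefore differ by at most $4\rho L^{2Q_T}$. Take the supremum over $\theta_t$. □

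## B PROOF OF THEOREM 2

**Reduction to a deterministic statement.** Take $V=\operatorname{span}(\beta)$ and $L=\log^2(1/\rho)$. Consider any sequence of instances $(m,n,\beta,X)$ that satisfy one of (i)–(iii) and satisfy (G1)–(G3), with $\rho\to0$ and $\eta\to0$. We show that $\max_{1\le t\le T}\|\widehat\beta^{(t)}-b_t\|\to0$ along a subsequence.

This suffices. By contradiction, it yields $\eta$ and $\rho_0$, depending only on $(q,T,\zeta)$, for which (G1)–(G3) imply the asserted bound whenever $\rho\le\rho_0$. Decrease $\rho_0$ until $L\ge L_0(\eta)$, and apply Lemma 11. If its dimension condition fails, then $\eta^2m/400<1$ and its probability bound is vacuous.

In this appendix, constants may depend on the sequence, and $o(1)$ for a vector or matrix refers to its norm. A statement holds for *most* $i$ if its exceptional set $F$ satisfies $\|\beta_F\|\to0$. We often use the following fact:
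$$e=o(1)\quad\Longrightarrow\quad|e_i|\le\|e\|^{1/2}|\beta_i|\ \text{ for most }i. \tag{7}$$
Indeed, the exceptional set has $\|\beta_F\|^2\le\|e\|$.

### B.1 One Weighted Solve

Put $d_i=m\beta_i^2$ and $B=\{i:d_i\ge L\}$, so that $|B|\le m/L$. Consider a step $t\le T$ of Proposition 1 whose list $\Theta$ has norms in $[c,C]$, and drop the index $t$. Set
$$J=B\cup H(\Theta),\qquad K^\circ=AD_{J^c}A^\top.$$
By (G1), eventually
$$|J|\le2m/L,\qquad\|\beta_{J\setminus B}\|^2\le25T/L\to0. \tag{8}$$
By (G3), homogeneity, and Lemma 9(a),
$$K^\circ=\Gamma(\Theta)+o(1),\qquad cI\preceq K^\circ\preceq CI.$$
So $K\succeq K^\circ$ is invertible and $\|\vartheta\|\le C$. Moreover,
$$K^\circ\vartheta+A\widehat\beta_J=A\beta,\qquad\|\widehat\beta_{J^c}\|^2\le\max_{j\notin J}D_j\cdot\vartheta^\top K^\circ\vartheta\le C\rho L^{2Q_T}\to0. \tag{9}$$

**Lemma 12 (Removing the design from one solve).** *Suppose also that $\theta_s=A\tilde u_s+o(1)$ for vectors $\tilde u_s\in V_B$ with norms in $[c,C]$. Put $\Gamma=\Gamma(\tilde U)$ and $v=(D_J+\Gamma)^{-1}\beta$. Then $v\in V_J$, $\|v\|\le C$, and*
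$$\vartheta=Av+o(1),\qquad(A^\top\vartheta)_J=v_J+o(1),\qquad\widehat\beta=D_Jv+o(1)=\beta-\Gamma v+o(1).$$

*Proof.* By Lemma 9, $D_J+\Gamma\succeq cI$, and this matrix preserves $V_J$. This gives the claims about $v$.

By (G2), the Gram matrices of $(\Theta,Av)$ and $(\tilde U,v)$ differ by $o(1)$. Lemma 9(b) then gives
$$K^\circ Av=\Gamma(\Theta)Av+o(1)=A\Gamma v+o(1)=A\beta-AD_Jv+o(1).$$
Put $p=\vartheta-Av$ and $z=\widehat\beta_J-D_Jv$. Subtracting from (9) gives $K^\circ p+Az=o(1)$. Hence $\|z\|\le C\|p\|+o(1)$ by (G2).

Next, $z=D_J(A^\top p+e)$ with $e=(A^\top Av-v)_J$, and $\|e\|\le\eta\|v\|$ by (G2). Since $D_J\succeq0$, we have $\langle z,A^\top p+e\rangle\ge0$. Therefore
$$c\|p\|^2\le\langle p,K^\circ p\rangle\le-\langle p,Az\rangle+o(1)\|p\|\le\|z\|\|e\|+o(1)\|p\|\le o(1)\,(1+\|p\|).$$
So $p=o(1)$ and $z=o(1)$. The three conclusions follow from (G2) and (9). □

### B.2 Separation of Scales

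For $1\le t\le T$, put
$$\omega_t=\tfrac12(Q_t^{-1}+Q_{t+1}^{-1}),\qquad\ell_t=\rho^{-\omega_t},\qquad N_t=\{i:d_i<\ell_t\},$$
and let $N_0=[n]$. These sets decrease in $t$ and eventually contain $B^c$. Because $\omega_tQ_t<1<\omega_tQ_{t+1}$,
$$\Delta_{t,i}\to0\text{ uniformly on }N_t,\qquad\Delta_{t,i}\to\infty\text{ uniformly outside }N_{t-1}. \tag{10}$$
Under (iii), if $N_{t-1}\ne[n]$, then $d_i\ge\ell_{t-1}\rho^{2c_0}$ on all of $S$. Since $(\omega_{t-1}-2c_0)Q_t>1$,
$$\text{(iii) and }N_{t-1}\ne[n]\quad\Longrightarrow\quad\Delta_{t,i}\to\infty\text{ uniformly on }S. \tag{11}$$

Every $u_t$ has norm at most one, so $\lambda_t\le C$. Pass to a subsequence on which all $\|u_t\|$ converge. Let $t^*\ge1$ be the first $t\le T$ with limit zero, or $T+1$ if there is none. Put $T'=\min\{t^*,T\}$. Then $\lambda_t\ge c$ for $t\le T'$.

Let $h_0\equiv1$. For $1\le t\le T'$, define
$$h_t(i)=\begin{cases}1,&i\in N_t,\\ \lambda_t/(\lambda_t+\Delta_{t,i}),&i\in N_{t-1}\setminus N_t,\\ 0,&i\notin N_{t-1}.\end{cases}$$
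Put $\tilde u_t=(h_t(i)\beta_i)_i$. By (10), $\tilde u_t=u_t+o(1)$. Also $\tilde u_t\in V_B$, since it agrees with $\beta$ outside $B$.

### B.3 Induction up to Step $T'$

We prove the following for $0\le t\le T'$.

- **(I1)** There is a choice of $\sigma_t$ with $c\le|\sigma_t|\le C$ and $\theta_t=A\tilde u_t+o(1)$.
- **(I2)** If $t\ge1$, then $\widehat\beta^{(t)}=b_t+o(1)$.
- **(I3)** If $t<T'$, then $|\widehat\beta^{(t)}_i|\ge c|\beta_i|\min\{1,\Delta_{t,i}\}$ for most $i\notin N_t$.

At $t=0$, (G3) with the empty list and $J=\emptyset$ gives $K_0=I+o(1)$. So (I1) holds with $\sigma_0=1$, and (I3) is empty.

Let $1\le t\le T'$, and assume the claims at all earlier steps. Then Lemma 12 applies with $\tilde U=(\tilde u_0,\dots,\tilde u_{t-1})$. Write $D=D^{(t)}$, $\lambda=\lambda(\tilde U)$, and $\Gamma=\Gamma(\tilde U)$. Lemma 9(b) gives $\lambda=\lambda_t+o(1)$ and $\Gamma=\Gamma_t+o(1)$.

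**Step 1: the weights.** By (I1) and (G2), $(A^\top\theta_s)_B=(\tilde u_s)_B+o(1)$ for $s<t$. On $N_{t-1}$, all these $\tilde u_s$ agree with $\beta$. By (7),
$$D_i=(1+o(1))\Delta_{t,i}\qquad\text{for most }i\in B\cap N_{t-1}.$$
Indices outside $N_{t-1}$ exist only if $t\ge2$. They satisfy $d_i\ge\ell_{t-1}$ and $\min\{1,\Delta_{t-1,i}\}\ge\rho\ell_{t-1}^{Q_{t-1}}$. For most of them, (2) and (I3) give
$$D_i\ge c\rho^{1-2q}\ell_{t-1}^q\big(\rho\ell_{t-1}^{Q_{t-1}}\big)^{2q}=c\rho\ell_{t-1}^{Q_t}\to\infty.$$
For most $i\notin B$, equation (8) gives $(D_J)_i=0$, while $h_t(i)=1$. Together with (10), these three cases show that
$$\frac{\lambda}{\lambda+(D_J)_i}=h_t(i)+o(1)\ \text{ for most }i,\qquad D_i\ge\tfrac12\min\{1,\Delta_{t,i}\}\ \text{ for most }i\in B. \tag{12}$$

**Step 2: the solve.** Let $v$ be as in Lemma 12, and put $\xi_s=\xi_s(\tilde U,v)=O(1)$. By Lemma 9(b),
$$(\lambda+(D_J)_i)\,v_i=f(i)\beta_i,\qquad f(i)=1-\sum_{s<t}\xi_sh_s(i). \tag{13}$$
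Put $\sigma=(1-\sum_s\xi_s)/\lambda$. The function $f$ is bounded and equals $\lambda\sigma$ on $N_{t-1}$, which contains the support of $h_t$. Hence (12) gives $v=\sigma\tilde u_t+o(1)$. By linearity,
$$\xi_s=\sigma\,\xi_s(\tilde U,\tilde u_t)+o(1),\qquad\sigma\Lambda=1+o(1),\qquad\text{where }\Lambda=\lambda+\sum_{s<t}\xi_s(\tilde U,\tilde u_t). \tag{14}$$
Both $\sigma$ and $\Lambda$ are bounded, so both are bounded away from zero. Thus $v=\tilde u_t/\Lambda+o(1)$. Since $v-\sigma\tilde u_t\in V_J$, Lemma 12 and (G2) give (I1) with $\sigma_t=\sigma$.

The computation of $v$ used only that $D_J$ is nonnegative, diagonal, and satisfies the first relation in (12). The matrix $\Delta_t$ has these properties too, and $\Lambda$ does not involve $D_J$. Hence
$$(\Delta_t+\Gamma)^{-1}\beta=\tilde u_t/\Lambda+o(1)=v+o(1).$$
It follows that
$$b_t=\beta-\Gamma_t(\Delta_t+\Gamma_t)^{-1}\beta=\beta-\Gamma v+o(1)=\widehat\beta^{(t)}+o(1),$$
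which is (I2).

**Step 3: no cancellation.** Let $t<T'$. Lemma 12 gives
$$\big((\lambda I+D)A^\top\vartheta\big)_J=\lambda(A^\top\vartheta)_J+\widehat\beta^{(t)}_J=\big((\lambda I+D_J)v\big)_J+o(1).$$
By (7) and (13),
$$\widehat\beta^{(t)}_i=\frac{D_i}{\lambda+D_i}\,\{f(i)+o(1)\}\,\beta_i\qquad\text{for most }i\in B.$$
In view of (12), claim (I3) follows once $|f|\ge c$ everywhere.

Under (i), Lemma 10 and (14) give $\Lambda\ge\lambda$, $\sigma\ge c$, and $\xi_s\ge-o(1)$. Therefore
$$f(i)=\lambda\sigma+\sum_{s<t}\xi_s\{1-h_s(i)\}\ge\lambda\sigma-o(1)\ge c.$$
Under (ii), $t=1$, so $N_{t-1}=[n]$ and $f\equiv\lambda\sigma$. Under (iii), again $N_{t-1}=[n]$ eventually. Otherwise (11) would give $u_t\to0$ along a subsequence, contrary to $t<t^*$. This completes the induction.

### B.4 Steps After the Error Has Vanished

It remains to treat $t^*<t\le T$. Since $u_{t^*}\to0$ and $\lambda_{t^*}\ge c$, we have $\Delta_{t^*,i}\to\infty$ for most $i$. In particular, most $i$ satisfy $d_i\ge\rho^{-1/Q_{t^*}}$ and lie in $B$. For these indices, $\Delta_{t,i}\ge\Delta_{t^*,i}$. So $u_t\to0$, and Lemma 9(c) gives $b_t=\beta+o(1)$ for all $t\ge t^*$.

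By (I2), $\widehat\beta^{(t^*)}=\beta+o(1)$. Suppose that $t>t^*$ and $\widehat\beta^{(t-1)}=\beta+o(1)$. Apply Proposition 1 again, now normalizing every $\theta_s$ to unit length. The first paragraph of Section B.1 applies at each step, so $|\sigma_{t-1}|=\|\vartheta_{t-1}\|\le C$. By (2) and (7), most $i$ satisfy
$$D_i\ge c\rho^{1-2q}d_i^q\ge c\rho^{\,1-Q_{t^*+1}/Q_{t^*}}\to\infty.$$
Thus there is $F\subset B$ with $\min_FD_i\to\infty$ and $\|\beta_{F^c}\|\to0$.

Put $\mathcal E=\vartheta^\top K\vartheta=\sum_jD_j(A^\top\vartheta)_j^2$, so that $\mathcal E\ge c\|\vartheta\|^2$. Since $\beta_{F^c}\in V_B$,
$$\mathcal E=\langle A^\top\vartheta,\beta_F\rangle+\langle\vartheta,A\beta_{F^c}\rangle\le\sqrt{\mathcal E}\,\Big\{(\min_FD_i)^{-1/2}+C\|\beta_{F^c}\|\Big\}.$$
Hence $\vartheta=o(1)$. Equation (9) gives $A(\beta-\widehat\beta^{(t)}_J)=o(1)$ and $\widehat\beta^{(t)}_{J^c}=o(1)$. By (G2), $\widehat\beta^{(t)}=\beta+o(1)=b_t+o(1)$. This proves Theorem 2. □

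## C THE REMAINING PROOFS

**Proof of Corollary 3.** For the list $U=(\beta,\dots,\beta)$ of length $T$, we have $\Gamma(U)=\bar\Gamma:=M_Q(I+2Q\beta\beta^\top)$. The Sherman–Morrison formula gives $\Delta_T(\Delta_T+\bar\Gamma)^{-1}\beta=\bar b$. So $b_T=\bar b$ when $T=1$.

Under (iii), take any sequence with $\rho\to0$. After passing to a subsequence, one of two cases holds throughout.

- If $N_{T-1}=[n]$, then (10) gives $\Delta_t=o(1)$ for $t<T$. Inductively $u_t=\beta+o(1)$, so $\Gamma_T=\bar\Gamma+o(1)$ and $b_T=\bar b+o(1)$.
- Otherwise, (11) and Lemma 9(c) show that both $b_T$ and $\bar b$ equal $\beta+o(1)$.

Hence $\|b_T-\bar b\|\to0$ uniformly as $\rho\to0$. □

**Proof of Corollary 5.** By Lemma 9(c) and Theorem 2, with $\zeta$ a small multiple of $\varepsilon$, it suffices to bound $\|u_T\|$.

In the first case, $\Delta_{T,i}\ge1/\varepsilon$ whenever $|\beta_i|\ge\tau_\varepsilon$. The other coordinates of $\beta$ have total norm at most $\varepsilon$. Since $\lambda_T\le C$, we get $\|u_T\|\le C\varepsilon$.

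In the second case, put $F=\{i:|\beta_i|\le\tau_\varepsilon\}$, so that $\|\beta_F\|>\varepsilon$. On $F$ we have $\Delta_{T,i}\le c_1\varepsilon^{2Q}\le1$. For $t<T$ and small $\rho$, the identity $\Delta_{t,i}=\rho^{1-Q_t/Q}\Delta_{T,i}^{Q_t/Q}$ gives the same bound for $\Delta_{t,i}$.

Suppose $\|u_s\|\ge\varepsilon/2$ for all $s<t$. Lemma 9(a) gives $\lambda_t\ge c(\varepsilon/2)^{2Q}\ge c_1\varepsilon^{2Q}$ for small $c_1$. Then $\|u_t\|\ge\|\beta_F\|/2\ge\varepsilon/2$. Induction yields $\|u_T\|\ge\varepsilon/2$. □

**Proof of Theorem 7.** Rotational invariance gives $\widehat\beta^{(0)}=Z\beta+\sqrt{Z(1-Z)}\,w$, where $Z\sim\mathrm{Beta}(m/2,(n-m)/2)$ and $w$ is uniform on the unit sphere of $\beta^\perp$. Anonymous (2026) uses the same representation. It shows that all weights are positive almost surely.

By chi-square tails, the spherical-cap bound, and (F1), the following hold together outside probability $\delta/2$:
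$$Z\ge\rho/2,\qquad\max_{i\in S}|w_i|\le C'\sqrt{\log(2k/\delta)/n},\qquad\sigma_{\min}(X^\top)\ge\sqrt n/6,\qquad\|A\beta\|\le2.$$
Here $C'$ is universal. The sample condition makes $|w_i|\le\sqrt Z\beta_{\min}/2$ on $S$, so $|\widehat\beta^{(0)}_i|\ge\rho\beta_{\min}/4$ there. Also $\|\vartheta_0\|\le72$. Take $\sigma_0=\|\vartheta_0\|$ and $D=D^{(1)}$. Equation (2) gives
$$d_-\ge c_q\,\rho\,(m/\mu)^q.$$

Apply Lemma 11 with $T=1$, $\eta=1/2$, and $V=\operatorname{span}\{e_i:i\in S\}$. Since $k\le\mu$, the sample condition ensures its dimension condition and a failure probability at most $\delta/2$. Put $J=S\cup H(\theta_0)$. Properties (G2) and (G3), applied to the set $H(\theta_0)$, give $s^2\ge1/2$ and
$$\|K^\circ\|\le\|AD_{H(\theta_0)^c}A^\top\|\le C_q(1+L^{2q+2}\sqrt\rho)\le C_q.$$
Also $d_+\le\rho L^{2q}\le C_q$. Proposition 6 now gives (6). □

**Proof of Theorem 8.** All constants in this proof are universal. By (F1) and (F2), the following hold outside probability $2e^{-m/2}$. The block of $A$ with columns in $S$ has norm at most $3$, and with $\nu=C\sqrt\rho$,
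$$\frac1n\#\{j:|x_j^\top\theta|\le u\}\le u+\nu\qquad\text{for all unit }\theta\text{ and all }u>0.$$
Put $F(x)=\int_\nu^1\mathbf 1\{|x|\le u\}\,du/u$. Then $|x|\ge e^{-F(x)}$ whenever $|x|>\nu$, and
$$\frac1n\sum_jF(x_j^\top\theta)\le1+\nu\log(1/\nu)\le2.$$

Take unit vectors $\theta_0,\dots,\theta_{t-1},v$ with $t\le T$. By Markov's inequality, at least $n/2$ indices satisfy
$$\sum_{s<t}\alpha_sF(x_j^\top\theta_s)+2F(x_j^\top v)\le8(Q_t+1).$$
At most $2(T+1)\nu n\le n/4$ indices have one of these inner products in $[-\nu,\nu]$. The remaining indices show that $K_t\succeq\frac14e^{-8(Q_t+1)}I$. So Proposition 1 applies with unit vectors $\theta_s$, and $\|\vartheta_T\|\le12e^{8(Q+1)}$ for $Q=Q_T$.

By (2),
$$|\widehat\beta^{(T)}_i|=\rho\,m^Q\,\|\vartheta_T\|\prod_{s\le T}|(A^\top\theta_s)_i|^{(2q)^{T-s}}.$$
The exponents sum to $2Q+1$. Let $W_i$ be the average of the numbers $(A^\top\theta_s)_i^2$, weighted in proportion to these exponents. By the weighted arithmetic–geometric mean inequality, the product is at most $W_i^{Q+1/2}$.

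Since $\sum_{i\in S}W_i\le9$, at least $3k/4$ active indices have $W_i\le36/k$. For each of them,
$$\sqrt k\,|\widehat\beta^{(T)}_i|\le2\,\frac kn\Big(\frac{36e^8m}{k}\Big)^{Q+1}\le2(36e^8c)^{Q+1}\le\frac14,$$
once $36e^8c\le1/8$. Hence $E_T\ge\frac34\sqrt{3/4}>0.6$. □
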